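\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Vj}{V_{\mathrm{joint}}}
\newcommand{\Vi}{V_{\mathrm{ind}}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Making Free Riders Pay in Data Markets\\ Without Ground Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several firms buy readings from the same strategic data sources, leave-one-out contracts deliver the same data to every firm, whatever it pays. We ask how large an advantage a contract can secure for the party who pays. We let the sources be fined according to the estimator that a rival publishes. There is no ground truth, the rival must reimburse the fines, and innocent sources may not be fined in expectation, however accurate the rival is. For Gaussian linear regression with known variances and bounded, translation-invariant fines, we find exactly the supremum of the cost (mean squared error plus fines) that can be imposed on a rival who processes the data arbitrarily and may hold data of his own. If the sources are jointly liable and the rival has no other data, it is twice the least-squares error. If each source answers only for herself, it is the value of an explicit convex program. In any Bayesian model with any nonnegative loss, joint liability holds a rival without other data to exactly the value of one posterior sample. Finally, in the Gaussian model with joint liability and buyers who have no other data, a market-maker can charge each buyer any amount below that buyer's mean squared error, and no amount above it. For any number of buyers, this finances an outcome whose social loss is at most twice the optimum, and arbitrarily close to the optimum when precision is concave in effort.
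\end{abstract}

\section{Introduction}
\label{sec:intro}

Firms increasingly build their estimators from readings that are taken by other people. An accurate reading takes effort, the effort cannot be observed, and there is often no true value against which to check the result. Cai, Daskalakis and Papadimitriou~\cite{cai} showed that a single buyer can nevertheless purchase any level of effort at cost, by scoring each reading against a prediction made from the other readings.

However, a reading can be copied for free once it has been taken. Westenbroek, Dong, Ratliff and Sastry~\cite{wdrs} placed the contracts of~\cite{cai} in a market with competing buyers. They asked whether a buyer would let her sources sell to a competitor, which buyer would bear the cost of effort, and whether paying more would secure better data. For these contracts, they found that all buyers receive the same readings, and that one buyer may pay for everything while the rest pay nothing. They suggested richer contracts or a market-maker as possible remedies. The analysis was extended in~\cite{wdrs2}, and Wadhwa and Dong~\cite{wadhwa} showed that the ambiguity over who pays survives for a broad class of contracts and under the usual equilibrium refinements. Brokered markets have also been designed, for instance in~\cite{chen}, but there the broker decides what each buyer receives.

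All of this leaves a basic question open. If a free rider can always approach the sources in secret, how much can a contract make him pay? His dealings cannot be seen, but the estimator he deploys often can. A contract could therefore fine the sources when that estimator reproduces their noise. Such a contract must:
\begin{enumerate}
\item spare innocent sources, even if the rival happens to be very accurate, and
\item withstand every way in which the rival might disguise the data.
\end{enumerate}

We determine exactly what these contracts can achieve when the rival has to reimburse the fines and their issuer has no ground truth. Our contributions are as follows.
\begin{enumerate}
\item For Gaussian linear regression and bounded, translation-invariant fines, Theorem~\ref{thm:main} gives the supremum of the cost that can be imposed on the rival, together with explicit contracts that approach it. It covers joint and individual liability, and rivals with data of their own. With joint liability and no such data, the answer is twice the least-squares error.
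\item For any Bayesian model and nonnegative loss, again with joint liability and no other data, Theorem~\ref{thm:general} shows that the part of a data set which cannot be charged for is worth exactly one sample from the posterior.
\item In the Gaussian model, with buyers who have no other data, Theorem~\ref{thm:market} determines which efforts a market-maker can finance, up to the boundary case. Under joint liability the social loss can be kept within a factor of two of the optimum for any number of buyers. The factor is tight for the exponential effort model of~\cite{wdrs}, and it falls to one when precision is concave in effort.
\end{enumerate}

Several ingredients come from other areas. Tracing attacks detect the use of a record from an accurate estimate~\cite{dwork}, and Haghifam, Smith and Ullman~\cite{haghifam} bound the number of independent reference samples that they need. Those results concern tests for one record and hold up to constants, whereas our issuer holds the entire data set, has no reference sample, and sets a price. Treating an unusually good fit as evidence of use is standard~\cite{yeom}, and the evasion of such audits has been demonstrated experimentally~\cite{hu}. It is known that posterior sampling doubles the mean squared error~\cite{blau} and can protect privacy~\cite{wang}. Our formula for joint liability has the form of the distortion--perception formula of~\cite{freirich}, and uses the same Gaussian coupling. Our program for individual liability resembles those for optimal Gaussian noise in differential privacy~\cite{li,nikolov}, with each source's leverage in place of a privacy budget. The principle that transfers can deter detectable deviations is familiar in contract theory~\cite{rahman}. To our knowledge, the exact values of these contracting problems, the contracts, and the consequences for financing data are new.

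Section~\ref{sec:formulation} sets out the market and the class of contracts. Section~\ref{sec:results} states and proves the three theorems. Section~\ref{sec:example} works through an example in closed form, and Section~\ref{sec:closing} discusses the limits of the analysis.

\section{Mathematical formulation}
\label{sec:formulation}

Our sources and buyers follow~\cite{cai,wdrs}. The new element is a term in the contract that depends on another buyer's estimator.

\subsection{Data market}

The market has sources $\Sc=\{1,\dots,N\}$ and buyers $\Bc=\{1,\dots,M\}$, all risk-neutral. The buyers want to estimate $f(x)=\phi(x)^\top\theta$, where the feature map $\phi$ is known and $\theta\in\R^d$ is not. Source $i$ measures $f$ at a known point $x_i$. The party who commissions the readings is the \emph{issuer}, and she may be a buyer or a market-maker. A buyer who has not paid her is a \emph{rival}.

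\begin{assumption}
\label{ass:design}
The vectors $\phi(x_i)$ are nonzero, and they span $\R^d$ after any one of them is removed. The issuer has no data about $f$ other than the readings of the sources.
\end{assumption}

\subsection{Strategic data sources}

At a private cost $e_i\ge0$, source $i$ produces $y_i=f(x_i)+\eps_i$, where the $\eps_i\sim N(0,\sigma_i^2(e_i))$ are independent. The known function $\sigma_i^2$ is positive, decreasing, strictly convex and continuously differentiable. As in~\cite{cai,wdrs2}, sources choose their effort but do not falsify their readings.

Let $\hat f_{-i}$ be the least-squares fit that omits source $i$. The payment
\begin{equation}
\label{eq:cdp}
p_i(y)=c_i-a_i\bigl(y_i-\hat f_{-i}(x_i)\bigr)^2,\qquad a_i=-1/(\sigma_i^2)'(e_i),
\end{equation}
makes a chosen effort $e_i$ dominant, and $c_i$ can be set so that $\E p_i=e_i$~\cite{cai}. We therefore regard the variances as fixed and known until Theorem~\ref{thm:market}.

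After dividing each reading by its standard deviation, we may write
\[
y=X\theta+\eps,\qquad \eps\sim N(0,I),
\]
where $X$ has rows $\phi_i^\top=\phi(x_i)^\top/\sigma_i$. Define
\[
\Sigma=(X^\top X)^{-1},\quad G=\Sigma X^\top,\quad \hat\theta=Gy,\quad r=y-X\hat\theta,\quad h_i=\phi_i^\top\Sigma\phi_i .
\]
The residual $r\sim N(0,I-XG)$ is independent of $\hat\theta-\theta=G\eps\sim N(0,\Sigma)$. The \emph{leverages} $h_i$ lie in $(0,1)$ and sum to $d$.

\subsection{Strategic data buyers}

Buyer $j$ publishes an estimator $\phi(\cdot)^\top t$ and evaluates it at a test point $x^*\sim F_j$. His squared error is $\|t-\theta\|_{A_j}^2$, where $\|v\|_A^2=v^\top Av$ and $A_j=\E[\phi(x^*)\phi(x^*)^\top]$. We assume $A_j\succ0$. The minimax estimator based on $y$ is $\hat\theta$, with mean squared error
\[
R^j=\tr(A_j\Sigma).
\]
We drop the index $j$ when only one rival is under discussion.

A rival may also hold private readings $z=Z\theta+\eps'$, where $\eps'\sim N(0,I)$ is independent of $\eps$. The matrix $Z$ is arbitrary, and the contract may be tailored to it. Put
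\[
\bar\Sigma=(X^\top X+Z^\top Z)^{-1},\qquad D=\Sigma-\bar\Sigma\succeq0 .
\]
A rival without private data has $D=0$. A \emph{rule} for the rival is any measurable, possibly randomized, map from $(y,z)$ to $t$. It need not be linear or unbiased.

\subsection{Structure of payment contracts}

The issuer observes $y$ and the rival's published $t$, and she pays source $i$ the amount $p_i(y)-q_i(y,t)$. We call $q_i$ a fine, although it may be negative.

\begin{definition}
\label{def:sound}
A \emph{clause} is a collection of bounded measurable functions $q_i$ such that $q_i(y+Xb,t+b)=q_i(y,t)$ for all $b\in\R^d$. It is
\begin{enumerate}
\item \emph{sound under joint liability} if $\E q_i(y,t)\le0$ for every $i$, every $\theta$, and every random $t$ that is independent of $\eps$;
\item \emph{sound under individual liability} if $\E q_i(y,t)\le0$ for every $i$, every $\theta$, and every random $t$ such that $\eps_i$ is independent of $(t,\eps_{-i})$.
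\end{enumerate}
\end{definition}

The payments~\eqref{eq:cdp} have the same invariance, which says that the contract favors no particular $f$. Joint liability protects the sources when none of them has passed on her reading. Individual liability protects each source who has not, whatever the others do. In both cases the protection holds however much the rival knows about $f$, so a source can sign without forming any opinion about him. We write $q=\sum_iq_i$ for the total fine. By invariance,
\begin{equation}
\label{eq:inv}
q_i(y,t)=q_i(r,u),\qquad u=t-\hat\theta .
\end{equation}

\begin{assumption}
\label{ass:rival}
After the readings are delivered, the rival can obtain them from the sources in exchange for taking over the fines.
\end{assumption}

Under joint liability, this means that the sources bargain with the rival as a group. Under individual liability, they need no coordination to extract at least this much: a source who sells can insist on her expected fine, since her expected fine is at most zero if she refuses.

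The rival's least cost under a clause is
\begin{equation}
\label{eq:value}
V(q)=\inf_{\text{rules}}\ \sup_{\theta}\ \E\bigl[\|t-\theta\|_A^2+q(y,t)\bigr].
\end{equation}
Let $\Vj$ and $\Vi$ be the suprema of $V(q)$ over the clauses that are sound in each sense. Clearly $\Vi\le\Vj$. The contracts of~\cite{wdrs} have $q=0$, which gives $V(0)=R$ when $D=0$.

\section{Results}
\label{sec:results}

We begin with a single rival. For a $d\times N$ matrix $W$ with columns $w_1,\dots,w_N$ and a $d\times d$ matrix $\Omega\succeq0$, define
\begin{equation}
\label{eq:psi}
\Psi(W,\Omega)=\tr\bigl(A(WW^\top+\Omega)\bigr)-2\tr\bigl[(D^{1/2}A\Omega AD^{1/2})^{1/2}\bigr].
\end{equation}
This function is convex, and its last term vanishes for a rival without private data.

\begin{theorem}
\label{thm:main}
In the Gaussian model of Section~\ref{sec:formulation},
\begin{align}
\Vj&=\Psi(G,\Sigma),\label{eq:vj}\\
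\Vi&=\min\bigl\{\Psi(W,\Omega):\ WX=I,\ \ w_iw_i^\top\preceq h_i\Omega\ \text{ for all } i\in\Sc\bigr\}.\label{eq:vi}
\end{align}
The two suprema are approached by the clauses~\eqref{eq:qjoint} and~\eqref{eq:qind} below as $K\to\infty$. In particular, $\Vj=2R$ if the rival has no private data.
\end{theorem}

The variables have a simple meaning. The rival fits an unbiased linear estimator $Wy$ and adds a perturbation with covariance $\Omega$. The $i$-th constraint says that the perturbation hides the influence of source $i$. A rival with private data can make part of the perturbation useful to himself, which accounts for the last term of~\eqref{eq:psi}. The theorem says that no other disguise does better.

We first fix some notation. If $WX=I$, then $Wy=\hat\theta+Wr$ and
\begin{equation}
\label{eq:gm}
\operatorname{Cov}(Wr)=W(I-XG)W^\top=WW^\top-\Sigma\succeq0 .
\end{equation}
Summing the constraints in~\eqref{eq:vi} gives $d\,\Omega\succeq WW^\top\succeq\Sigma$. Every feasible $\Omega$ is therefore positive definite, and the constraints may be written as $w_i^\top\Omega^{-1}w_i\le h_i$. The pair $(G,\Sigma)$ satisfies all of them with equality.

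Let $\bar\theta$ be the least-squares estimator based on $(y,z)$, and let $\bar r=(y-X\bar\theta,z-Z\bar\theta)$. The law of $\bar r$ does not depend on $\theta$, and $\nu=\bar\theta-\theta\sim N(0,\bar\Sigma)$ is independent of $\bar r$. Put $m=\bar\theta-\hat\theta$. Both $m=-G(y-X\bar\theta)$ and $r=(I-XG)(y-X\bar\theta)$ are functions of $\bar r$. Since $\hat\theta-\theta=\nu-m$, we have $m\sim N(0,D)$ and
\begin{equation}
\label{eq:decomp}
t-\theta=\nu+u-m .
\end{equation}
Moreover $m=\bar\Sigma Z^\top(\eps'-ZG\eps)$ is independent of $r$.

Write $D=CC^\top$ with $C$ of full column rank, so that $m=Cg$ for a standard normal vector $g$ that the rival can compute. For $\Omega\succ0$, define
\begin{equation}
\label{eq:SB}
S=(C^\top A\Omega AC)^{1/2},\qquad B=A-ACS^{-1}C^\top A .
\end{equation}
If $D=0$, every term containing $C$, $S$ or $g$ is omitted. The matrices $S^2$ and $D^{1/2}A\Omega AD^{1/2}$ have the same nonzero eigenvalues, so
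\begin{equation}
\label{eq:traces}
\Psi(W,\Omega)=\tr\bigl(A(WW^\top+\Omega)\bigr)-2\tr S,\qquad \tr(B\Omega)=\tr(A\Omega)-\tr S .
\end{equation}

The proof rests on two lemmas. The first gives the rival a rule that no sound clause can punish.

\begin{lemma}
\label{lem:upper}
We have $\Vj\le\Psi(G,\Sigma)$. If $(W,\Omega)$ is feasible in~\eqref{eq:vi}, then $\Vi\le\Psi(W,\Omega)$.
\end{lemma}

\begin{proof}
Fix a feasible pair and let $J=\Omega ACS^{-1}$. Then $J^\top\Omega^{-1}J=I$, so $JJ^\top\preceq\Omega$. The rival draws an independent $\zeta_0\sim N(0,\Omega-JJ^\top)$ and publishes
\[
t=Wy+\zeta,\qquad \zeta=Jg+\zeta_0 .
\]
Here $\zeta\sim N(0,\Omega)$, the pair $(\zeta,m)$ is independent of $r$, and $u=Wr+\zeta$. Also $\E[\zeta^\top Am]=\tr(J^\top AC)=\tr S$. By~\eqref{eq:gm} and~\eqref{eq:decomp}, the mean squared error at every $\theta$ is
\[
\tr\bigl(A(\bar\Sigma+WW^\top-\Sigma+\Omega+D)\bigr)-2\tr S=\Psi(W,\Omega).
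\]

It remains to show that each expected fine is at most zero. By~\eqref{eq:inv}, $\E q_i(y,t)=\E q_i(r,Wr+\zeta)$. This is unchanged if we replace $\zeta$ by any other $\zeta'\sim N(0,\Omega)$ that is independent of $r$, and replace $t$ by $t'=Wy+\zeta'$.

For joint liability and $(W,\Omega)=(G,\Sigma)$, take $\zeta'=-G\eps$. Then $t'=\theta$ is independent of $\eps$, and soundness gives $\E q_i\le0$.

For individual liability, fix $i$ and take
\[
\zeta'=-\frac{\phi_i^\top G\eps}{h_i}\,w_i+\zeta'',\qquad \zeta''\sim N\Bigl(0,\ \Omega-\frac{w_iw_i^\top}{h_i}\Bigr),
\]
with $\zeta''$ independent of $\eps$. The $i$-th constraint ensures that this covariance is positive semidefinite. The scalar $\phi_i^\top G\eps$ has variance $h_i$ and is independent of $r$, so $\zeta'$ is an admissible replacement. Now
\[
t'=\theta+\bigl(W-h_i^{-1}w_i\phi_i^\top G\bigr)\eps+\zeta'' ,
\]
and the $i$-th column of the matrix in parentheses is $w_i-h_i^{-1}w_i\phi_i^\top\Sigma\phi_i=0$. Hence $\eps_i$ is independent of $(t',\eps_{-i})$, and soundness again gives $\E q_i\le0$.
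\end{proof}

The second lemma turns a pointwise bound on the total fine into a bound against all rules. Its final step is the classical averaging argument for location problems~\cite{girshick}.

\begin{lemma}
\label{lem:lower}
Let $WX=I$ and $\Omega\succ0$, and let $B$ be as in~\eqref{eq:SB}. Suppose that a clause satisfies
\begin{equation}
\label{eq:cert}
q(y,t)\ge\psi(r)-\zeta^\top B\zeta-2\zeta^\top AWr,\qquad \zeta=t-Wy,
\end{equation}
for all $(y,t)$, where $\psi(r)$ is integrable. Then
\[
V(q)\ge\Psi(W,\Omega)+\E\psi(r)-\tr(B\Omega).
\]
\end{lemma}

\begin{proof}
Put $v=C^\top A\zeta$. We substitute $u=Wr+\zeta$ and $m=Cg$, apply~\eqref{eq:cert}, and complete the square:
\begin{align}
\|u-m\|_A^2+q(r,u)&\ge\psi(r)+\|Wr-m\|_A^2+v^\top S^{-1}v-2v^\top g\nonumber\\
&\ge\psi(r)+\|Wr-m\|_A^2-g^\top Sg\ =:\ H. \label{eq:H}
\end{align}
The variable $H$ is a function of $\bar r$ alone, and does not depend on the rival's rule. By~\eqref{eq:gm} and~\eqref{eq:traces},
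\begin{equation}
\label{eq:EH}
\tr(A\bar\Sigma)+\E H=\E\psi(r)+\tr(AWW^\top)-\tr S=\Psi(W,\Omega)+\E\psi(r)-\tr(B\Omega).
\end{equation}

Now fix any rule. After appending its random seed to $\bar r$, we may regard $u$ as a function of $(\bar\theta,\bar r)$. Let $\bar q=\sup|q|$. By~\eqref{eq:decomp}, the rival's cost plus $\bar q$ is
\[
\Lambda=\|\nu+u-m\|_A^2+q(r,u)+\bar q\ \ge0 .
\]
Take $n>\rho>0$ and draw $\theta$ uniformly from the ball of radius $n$. The event $\{\|\bar\theta\|\le n-\rho,\ \|\nu\|\le\rho\}$ has probability $(1-\rho/n)^d\Pr(\|\nu\|\le\rho)$. On this event the joint density of $(\bar\theta,\nu)$ is a constant times the density of $\nu$. Conditionally on it, therefore, $\bar\theta$, $\nu$ and $\bar r$ are independent, $\nu$ is symmetric, and $\bar r$ keeps its law.

We discard the complement of the event and integrate first over $\nu$. The cross term $2\nu^\top A(u-m)$ vanishes, and~\eqref{eq:H} gives
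\[
\sup_\theta\E\Lambda\ \ge\ \Bigl(1-\frac\rho n\Bigr)^d\Bigl(\E\bigl[\|\nu\|_A^2\mathbf 1_{\|\nu\|\le\rho}\bigr]+\Pr(\|\nu\|\le\rho)\,(\E H+\bar q)\Bigr).
\]
Letting $n\to\infty$ and then $\rho\to\infty$ yields $V(q)\ge\tr(A\bar\Sigma)+\E H$. The lemma follows from~\eqref{eq:EH}.
\end{proof}

To check soundness, we use a case of Anderson's inequality~\cite{anderson}. If $\xi$ is a centered Gaussian vector, $b$ is a random vector independent of $\xi$, $Q\succeq0$ and $K>0$, then
\begin{equation}
\label{eq:anderson}
\E\min\{\|\xi+b\|_Q^2,K\}\ge\E\min\{\|\xi\|_Q^2,K\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:upper} gives both upper bounds, so we need only construct the clauses.

\emph{Joint liability.} Take $(W,\Omega)=(G,\Sigma)$, so that $Wr=0$ and $\zeta=t-\hat\theta$. Since $\Sigma\succeq CC^\top$, we have $S^2\succeq(C^\top AC)^2$. The matrix square root is monotone, so $S\succeq C^\top AC$ and
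\[
B\succeq A-AC(C^\top AC)^{-1}C^\top A\succeq0 .
\]
Define
\begin{equation}
\label{eq:qjoint}
q_i(y,t)=\frac1N\Bigl(\E\min\{\|G\eps\|_B^2,K\}-\min\{\|t-\hat\theta\|_B^2,K\}\Bigr).
\end{equation}
These functions are bounded and invariant. They are sound under joint liability by~\eqref{eq:anderson}, because $t-\hat\theta=(t-\theta)-G\eps$. Condition~\eqref{eq:cert} holds with the constant $\psi=\E\min\{\|G\eps\|_B^2,K\}$, which tends to $\tr(B\Sigma)$ as $K\to\infty$. Lemma~\ref{lem:lower} now gives~\eqref{eq:vj}.

\emph{Individual liability.} The feasible set in~\eqref{eq:vi} is closed and nonempty. The function $\Psi$ is coercive on it, because $A\succ0$ and $\tr S=O(\sqrt{\tr\Omega})$. Hence there is a minimizer $(W,\Omega)$, and $\Omega\succ0$.

Near this point, the objective and the constraints $w_i^\top\Omega^{-1}w_i\le h_i$ are smooth. The equality constraints are linear and independent. Scaling $\Omega$ upward preserves them and decreases every active inequality at a nonzero rate. Thus the Mangasarian--Fromovitz condition holds, and there are Karush--Kuhn--Tucker multipliers $\lambda_i\ge0$.

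Put $b_i=\Omega^{-1}w_i$. The gradient of $\Psi$ with respect to $\Omega$ is $B$, so stationarity in $\Omega$ and complementary slackness give
\begin{equation}
\label{eq:kkt1}
B=\sum_i\lambda_ib_ib_i^\top,\qquad b_i^\top w_i=h_i\ \text{ whenever }\lambda_i>0 .
\end{equation}
Stationarity in $W$ says that $AW+[\lambda_1b_1\ \cdots\ \lambda_Nb_N]=\Theta X^\top$ for some matrix $\Theta$. Therefore
\begin{equation}
\label{eq:kkt2}
\sum_i\lambda_ir_ib_i=-AWr\qquad\text{whenever }X^\top r=0 .
\end{equation}
With $\mu_K=\E\min\{\eps_1^2,K\}$, define
\begin{equation}
\label{eq:qind}
\chi_i(y,t)=r_i-b_i^\top(t-Wy),\qquad q_i(y,t)=\lambda_i\bigl(\mu_K-\min\{\chi_i^2,K\}\bigr).
\end{equation}
These fines are bounded and invariant. If $\lambda_i>0$, the coefficient of $y_i$ in the linear function $\chi_i(y,t)$ is $(1-h_i)+b_i^\top w_i=1$. Thus $\chi_i$ equals $\eps_i$ plus a function of $(\theta,t,\eps_{-i})$, and~\eqref{eq:anderson} shows that the clause is sound under individual liability.

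Next, by~\eqref{eq:kkt1} and~\eqref{eq:kkt2},
\[
\sum_i\lambda_i\chi_i^2=\sum_i\lambda_ir_i^2+2\zeta^\top AWr+\zeta^\top B\zeta .
\]
Clipping can only increase the fines, so~\eqref{eq:cert} holds with $\psi(r)=\sum_i\lambda_i(\mu_K-r_i^2)$. Since $\E r_i^2=1-h_i$ and $\mu_K\to1$ as $K\to\infty$,
\[
\E\psi(r)\to\sum_i\lambda_ih_i=\sum_i\lambda_ib_i^\top\Omega b_i=\tr(B\Omega).
\]
Lemma~\ref{lem:lower} gives $\Vi\ge\Psi(W,\Omega)$, which completes the proof.
\end{proof}

The clause~\eqref{eq:qind} is itself a leave-one-out score, with the sign reversed. The quantity $\chi_i$ is the error made in predicting $y_i$ from the other readings and the rival's estimator. An innocent source cannot be predicted more accurately than her own noise allows, and she is fined when the prediction is too good.

The rival's best disguise under joint liability is also simple when $D=0$. Each source adds fresh noise of the same variance as her reading, and the rival applies least squares to the copies. The issuer then cannot tell him apart from someone who knows $f$ exactly.

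The next result measures what the issuer gives up by protecting each source separately. We write $\|\cdot\|_*$ for the sum of the singular values.

\begin{corollary}
\label{cor:bounds}
If the rival has no private data, then
\[
\Bigl(1+\frac1d\Bigr)R\ \le\ R+\frac1d\bigl\|A^{1/2}\Sigma^{1/2}\bigr\|_*^2\ \le\ \Vi\ \le\ 2R .
\]
If $A$ is a multiple of $X^\top X$, then $\Vi=2R$. The converse holds when every $d$ rows of $X$ are linearly independent.
\end{corollary}

\begin{proof}
For a feasible pair,~\eqref{eq:gm} gives $\tr(AWW^\top)\ge R$ and $\tr(\Omega^{-1}\Sigma)\le\sum_iw_i^\top\Omega^{-1}w_i\le d$. By the Cauchy--Schwarz inequality for the Frobenius norm,
\[
R\le\|A^{1/2}\Sigma^{1/2}\|_*^2\le\tr(A\Omega)\,\tr(\Omega^{-1}\Sigma)\le d\,\tr(A\Omega).
\]
This proves the lower bounds, and the upper bound is $\Vi\le\Vj$. If $A$ is a multiple of $X^\top X$, the singular values are equal and $\|A^{1/2}\Sigma^{1/2}\|_*^2=dR$.

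Conversely, suppose that $\Vi=2R$. Then $(G,\Sigma)$ is a minimizer, with $b_i=\phi_i$. By~\eqref{eq:kkt1} and~\eqref{eq:kkt2}, $A=\sum_i\lambda_i\phi_i\phi_i^\top$, and $\sum_i\lambda_ir_i\phi_i=0$ whenever $\sum_ir_i\phi_i=0$. Any $d+1$ rows have exactly one linear dependence up to scale, and all of its coefficients are nonzero. So $\lambda$ is constant on every set of $d+1$ indices. Since $N\ge d+1$, it is constant.
\end{proof}

The clauses above may call for large bonuses, but in high dimension little is lost by forbidding them. Let $D=0$ and $0<\gamma<1$, and consider the total fine $q=\max\{\gamma R-\|t-\hat\theta\|_A^2,0\}$, which lies in $[0,R]$. Lemma~\ref{lem:lower} gives $V(q)\ge(1+\gamma)R$. By~\eqref{eq:anderson} and the lower tail bound for weighted chi-square sums~\cite[Lemma~1]{laurent}, every $t$ independent of $\eps$ satisfies
\[
\E q\le R\,\Pr\bigl(\|G\eps\|_A^2\le\gamma R\bigr)\le R\exp\Bigl(-\frac{(1-\gamma)^2R^2}{4\tr[(A\Sigma)^2]}\Bigr).
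\]
When $A$ is a multiple of $X^\top X$, this clause therefore misses joint soundness by at most $R\exp(-(1-\gamma)^2d/4)$.

We next show that the factor of two is a case of a general law. For this result only, let $(\theta,y)$ have any joint distribution, and let $\ell(\theta,t)\ge0$ be any measurable loss, with all spaces standard Borel. The rival has no private data and may use any randomized rule $y\mapsto t$ with finite expected loss. A total fine is any measurable $q(y,t)$ that is bounded above, with the value $-\infty$ allowed and no invariance required. It is sound under joint liability if $\E q(y,t)\le0$ whenever $t$ and $y$ are conditionally independent given $\theta$. All expectations now include the prior.

\begin{theorem}
\label{thm:general}
In this setting, let $\tilde\theta$ be drawn from the posterior given $y$, conditionally independently of $\theta$. Suppose that
\[
V^\circ=\inf_\tau\E\,\ell\bigl(\theta,\tau(\tilde\theta)\bigr)
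\]
is finite, where the infimum is over randomized maps $\tau$. Then
\[
\max_{q\ \mathrm{sound}}\ \inf_{\mathrm{rules}}\ \E\bigl[\ell(\theta,t)+q(y,t)\bigr]=V^\circ .
\]
The maximum is attained by $q(y,t)=V^\circ-\bar\ell(y,t)$, where $\bar\ell(y,t)$ is the posterior expected loss of the action $t$.
\end{theorem}

\begin{proof}
The pairs $(\theta,y)$ and $(\tilde\theta,y)$ have the same law. Hence the laws of $(y,t)$ with $t$ conditionally independent of $y$ given $\theta$ are exactly the laws of $(y,\tau(\tilde\theta))$, as $\tau$ ranges over randomized maps. The rival can draw $\tilde\theta$ and publish $\tau(\tilde\theta)$, and his expected fine is then at most zero under every sound $q$. This proves the upper bound.

For the stated $q$, recall that $\tau(\tilde\theta)$ is conditionally independent of $\theta$ given $y$. Therefore
\[
\E\,\bar\ell\bigl(y,\tau(\tilde\theta)\bigr)=\E\,\ell\bigl(\theta,\tau(\tilde\theta)\bigr)\ge V^\circ ,
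\]
and $q$ is sound. Every rule of the rival satisfies $\E\,\ell(\theta,t)=\E\,\bar\ell(y,t)$, so every rule costs him exactly $V^\circ$.
\end{proof}

For squared error and a square-integrable $\theta$, the best $\tau$ is $\E[\theta\mid\tilde\theta]$. Then $V^\circ$ is the average squared bias of the Bayes estimator plus twice its average variance. So the issuer can charge a rival for exactly the variance of that estimator.

We now return to the Gaussian model and ask whether these charges can pay for the data. The issuer is a market-maker who knows the matrices $A_j$, and the buyers have no other data. The market runs as follows.
\begin{enumerate}
\item The market-maker chooses efforts $e$ and buys them at cost through~\eqref{eq:cdp}. For each buyer $j$, she announces a license price $\pi^j$ and a sound clause $q^j$, which applies only if $j$ takes no license.
\item Each buyer either pays $\pi^j$ for the readings or deals with the sources as in Assumption~\ref{ass:rival}. Buyers do not pass data to one another.
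\item The buyers publish their estimators simultaneously.
\end{enumerate}
Buyer $j$'s choice does not affect the other estimators, so any concern he has for his competitors' errors drops out of it. He is willing to take a license exactly when $\pi^j+R^j(e)\le V^j(q^j)$. If every buyer takes one, no clause is applied, and the sources' incentives for effort are those of~\eqref{eq:cdp}.

\begin{definition}
The efforts $e$ are \emph{self-financing} if there are sound clauses and prices at which every buyer is willing to take a license and $\sum_j\pi^j\ge\sum_ie_i$. The \emph{social loss} is
\[
\Lc(e)=U(e)+\sum_{i\in\Sc}e_i,\qquad U(e)=\sum_{j\in\Bc}\omega_jR^j(e),\qquad 0<\omega_j\le1 .
\]
Let $\Lc^*$ be its minimum, and let $\Lc^{\mathrm{sf}}$ be its infimum over self-financing efforts.
\end{definition}

This is the social loss of~\cite{wdrs} when every buyer publishes $\hat\theta$. In terms of the competition parameters $\delta^j_k$ of that paper, $\omega_j=1-\sum_{k\ne j}\delta_k^j$. Without clauses, no buyer accepts a positive price, and only $e=0$ is self-financing.

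\begin{theorem}
\label{thm:market}
In the market just described, let $\Delta^j(e)=\Vj^j-R^j=R^j(e)$ and $\kappa=1$ under joint liability. Let $\Delta^j(e)=\Vi^j-R^j$ and $\kappa=d$ under individual liability. Then, for any number of buyers:
\begin{enumerate}
\item The efforts $e$ are self-financing if $\sum_ie_i<\sum_j\Delta^j(e)$, and only if $\sum_ie_i\le\sum_j\Delta^j(e)$.
\item $\Lc^{\mathrm{sf}}\le(1+\kappa)\Lc^*$.
\item If every precision $1/\sigma_i^2$ is concave in effort, then $\Lc^{\mathrm{sf}}\le\frac{1+\kappa}{2\sqrt\kappa}\Lc^*$. Under joint liability, this means $\Lc^{\mathrm{sf}}=\Lc^*$.
\item If $f$ is an unknown constant, $N\ge2$ is fixed, $\sigma_i(e_i)=\exp(-e_i)$ and every $\omega_j=1$, then $\Lc^{\mathrm{sf}}/\Lc^*\to2$ as $M\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, a sound clause can make buyer $j$ accept any price below $\Delta^j(e)$, and none can make him accept a price above it. This proves the first claim. Together with Corollary~\ref{cor:bounds}, it shows that $e$ is self-financing whenever $\kappa\sum_ie_i<U(e)$.

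The function $\Lc$ is continuous and at least $\sum_ie_i$, so it has a minimizer $\hat e$. Put $E=\sum_i\hat e_i$. If $\kappa E<U(\hat e)$, then $\hat e$ is self-financing, and the second and third claims hold. Otherwise, since $U(0)>0$, there is a smallest $s\in(0,1]$ with
\begin{equation}
\label{eq:scale}
\kappa sE=U(s\hat e).
\end{equation}
The efforts $s'\hat e$ are self-financing for $0\le s'<s$. By continuity,
\[
\Lc^{\mathrm{sf}}\le\Lc(s\hat e)=(1+\kappa)sE\le(1+\kappa)\Lc^* ,
\]
which is the second claim.

If the precisions are concave, then $1/\sigma_i^2(s\hat e_i)\ge s/\sigma_i^2(\hat e_i)$. Hence $\Sigma(s\hat e)\preceq\Sigma(\hat e)/s$ and $U(s\hat e)\le U(\hat e)/s$. Combining this with~\eqref{eq:scale} gives
\[
sE\le\sqrt{E\,U(\hat e)/\kappa}\le\frac{E+U(\hat e)}{2\sqrt\kappa}=\frac{\Lc^*}{2\sqrt\kappa},
\]
and the third claim follows.

For the last claim, $d=1$, and every buyer has $\Delta^j=R(e)=1/\sum_i\exp(2e_i)$. Taking $e_1=\frac12\ln M$ and all other efforts zero gives $\Lc^*\le1+\frac12\ln M$. Now let $e$ be self-financing, with total effort $E'$. The first claim gives $E'\le MR(e)$, so $\Lc(e)\ge2E'$. Also $\Lc(e)\ge M\exp(-2E')/N$. We use the former bound when $E'\ge\frac12\ln M-\ln\ln M$ and the latter otherwise, and obtain
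\[
\Lc^{\mathrm{sf}}\ge\min\bigl\{\ln M-2\ln\ln M,\ (\ln M)^2/N\bigr\}.
\]
With the second claim, this shows that the ratio tends to $2$.
\end{proof}

In the setting of the last claim, the market-maker's social loss is $M/N$ without clauses, and of order $\ln M$ with them.

Theorem~\ref{thm:market} also bears on how the bill is divided. Under joint liability, no buyer can be made to pay more than his own mean squared error. Suppose that every $\omega_j=1$ and that precision is proportional to effort near an interior optimum $\hat e$. Then $U(s\hat e)=U(\hat e)/s$ for $s$ near $1$, and optimality gives $\sum_i\hat e_i=\sum_jR^j(\hat e)$. The limits on the individual prices add up to exactly the cost of the optimum, so $\pi^j=R^j(\hat e)$ is the only division of that cost which respects them.

\section{Example: A firm and its rival}
\label{sec:example}

We illustrate Theorem~\ref{thm:main} with two firms that fit a line, so that $\phi(x)=(1,x)^\top$. The first firm hires an even number $N\ge4$ of sources, each with variance $\sigma^2$. Half of them are at $x=-1$ and half at $x=1$. Both firms' test points have mean zero and standard deviation $s>0$. Then
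\[
\Sigma=\frac{\sigma^2}{N}I,\qquad A=\operatorname{diag}(1,s^2),\qquad h_i=\frac2N,\qquad R=\frac{\sigma^2(1+s^2)}{N}.
\]

Suppose first that the rival has no private data. With no clause, he matches the first firm's error $R$ for free. Joint liability raises his cost to as much as $2R$. For individual liability, take
\[
W=G,\qquad\Omega=\frac{\sigma^2(1+s)}{2N}\operatorname{diag}(1,1/s).
\]
Since $w_i=(\sigma/N)(1,\pm1)^\top$, we have $w_i^\top\Omega^{-1}w_i=2/N$, so this pair is feasible. It attains the lower bound in Corollary~\ref{cor:bounds}, and therefore
\[
\frac{\Vi}{R}=1+\frac{(1+s)^2}{2(1+s^2)} .
\]
The ratio is $2$ when $s=1$. It is about $1.93$ for the uniform test distribution on $[-1,1]$ used in~\cite{wdrs}. It falls to $3/2$ as $s\to0$, because the rival can then hide behind noise in the slope, which hardly matters to him.

Suppose next that the rival has private readings with $Z^\top Z=\beta X^\top X$. Then $D=\frac{\beta}{1+\beta}\Sigma$, and~\eqref{eq:vj} becomes
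\[
\Vj=2R\Bigl(1-\sqrt{\tfrac{\beta}{1+\beta}}\Bigr).
\]
At $\beta=1/3$ this equals $R$, although the rival's own readings would give him an error of $3R$. A rival with a third as much data as the first firm can thus match her accuracy, and no sound clause fines his suppliers in expectation.

\section{Closing remarks}
\label{sec:closing}

We have found exactly how much a contract can charge a free rider in Gaussian regression when there is no ground truth and innocent sources must be protected. Under joint liability, this amount lets a market-maker keep the social loss within twice the optimum, however many buyers there are.

The results depend on what the issuer knows. The upper bounds use the fact that she has no data beyond the rival's reach, and that soundness must hold even against a rival who knows $f$. The clauses require an observable estimator and risk-neutral sources who do not falsify their readings. Theorem~\ref{thm:market} relies on a market-maker who knows the buyers' losses, and it does not repair the decentralized game of~\cite{wdrs}. We do not know whether its bounds for individual liability have the right dependence on $d$. It also remains to determine how much more can be charged with a few trusted readings and limited fines.

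\end{document}
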